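\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\def\F{{\mathcal F}}
\def\HH{{\mathcal H}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{prf}{\par\noindent{\it Proof:}}{\hfill$\Box$\par\medskip}

\begin{document}
\title{A Short Proof of the Stationarity Condition\\ for Optimal Dirichlet Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We give a short proof of the Buttazzo--Nayam
optimality condition for a one-dimensional Dirichlet region of the
$p$-Laplacian in the plane. The state is never differentiated: one energy
estimate and one use of the divergence theorem suffice. The proof also
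restores a term missing from the published formula. It covers every $p>1$,
with an extra hypothesis when $p\ge4$ and the cost is nonlinear in the
gradient. That hypothesis is weaker than the differentiability used in the
original argument. The same computation applies in higher codimension.

\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded domain, $1<p<\infty$ and $f\ge0$. A
closed set $\Sigma\subset\Omega$ determines a state $u$ and a cost
$\F(\Sigma)$ through
$$\begin{cases}
-\dive\big(|\nabla u|^{p-2}\nabla u\big)=f&\text{in }\Omega\setminus\Sigma,\\
u=0&\text{on }\partial\Omega\cup\Sigma,
\end{cases}
\qquad\F(\Sigma)=\int_\Omega F(x,u,\nabla u)\,dx.$$
For $\lambda>0$, Buttazzo and Nayam \cite{BN} studied the problems
\begin{gather}
\min\big\{\F(\Sigma)+\lambda\HH^1(\Sigma)\ :\ \Sigma\text{ closed and connected}\big\},\label{P1}\\
\min\big\{\F(\Sigma)+\lambda\HH^0(\Sigma)\ :\ \Sigma\text{ finite}\big\}.\label{P0}
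\end{gather}
Their main result concerns \eqref{P1} in the plane. It expresses the
curvature of an optimal set as the jump of a quantity built from $u$ and an
adjoint state $q$. For the compliance with $p=2$ this equation goes back to
\cite{BMS}, and the regularity of minimizers in that case is proved in
\cite{CLLS}. The argument of \cite{BN} differentiates $u$ with respect to the
domain by the theory of Murat and Simon (see \cite{Si}), finds a boundary
value problem for the derivative, and eliminates the derivative by a series
of Green formulas on auxiliary subdomains.

We avoid these three steps. The adjoint equation says that $u$ is a critical
point of a Lagrangian, so the motion of the state contributes nothing to
first order. The Lagrangian point of view is due to C\'ea \cite{Ce}, and the
idea of estimating a remainder instead of differentiating the state to Ito,
Kunisch and Peichl \cite{IKP}. The passage from a volume integral to the jump
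of a tensor is as in Laurain and Sturm \cite[Proposition 3.3]{LS}; see also
\cite{BFL}. Weighted spaces for linearized quasilinear equations appear in
\cite{CF}, and H\"older estimates for the transported state in \cite{HS}. No
theorem of these papers is used below. What we add is the pair of elementary
Lemmas \ref{energy} and \ref{critical}, which make the method work although
the linearized operator degenerates.

Our statement, Theorem \ref{main}, differs from that of \cite{BN} in two
respects. First, it contains the jump of $F$ across $\Sigma$. This term
vanishes if $F$ does not depend on $\nabla u$, and without it the formula is
false in general (Remark \ref{missing}). Second, for $p\ge4$ we need the
hypothesis (H) of Section \ref{setting}. It is automatic if $F$ is affine in
$\nabla u$. It also holds whenever the state is differentiable in the sense
used in \cite{BN}, so every case in which that argument is valid is covered.
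We do not know whether (H) can be dropped. The two statements of \cite{BN} in
higher codimension are discussed in Sections \ref{points} and \ref{curves},
which are not needed for the main theorem.

\section{Setting of the problem and estimates on the state}\label{setting}

In \cite{BN} the integrand is smooth with growth $p$, and the data may be
taken as regular as required. We use the following: $0\le f\in L^\infty(\Omega)$,
and $F=F(x,y)$, with $y=(s,z)\in\R\times\R^d$, is of class $C^2$ and satisfies
\begin{equation}\label{growth}
\begin{gathered}
|F|+|F_x|\le C(1+|y|)^p,\qquad|F_y|\le C(1+|y|)^{p-1},\\
|F_{yy}|\le C(1+|y|)^{p-2}\quad\text{if }p>2.
\end{gathered}
\end{equation}
Nothing changes if $\Sigma$ is allowed to touch $\partial\Omega$. Unmarked
integrals are over $\Omega$, and $F$ and its derivatives are evaluated at
$(x,u,\nabla u)$ unless otherwise indicated. Put
$V=W^{1,p}_0(\Omega\setminus\Sigma)$, with functions extended by zero, and
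$$a(z)=|z|^{p-2}z,\qquad G=Da(\nabla u),\qquad
\ell(v)=\int(F_sv+F_z\cdot\nabla v).$$

\begin{dfn}
Let $W=\{v\in V:\int|\nabla u|^{p-2}|\nabla v|^2<\infty\}$. An adjoint state
is a function $q\in W$ such that
\begin{equation}\label{adjoint}
\int G\nabla q\cdot\nabla v=\ell(v)\qquad\text{for all }v\in W.
\end{equation}
\end{dfn}

For $p\ge2$ we have $W=V$, and \eqref{adjoint} is the equation
$-\dive(G\nabla q)=F_s-\dive F_z$ in the sense of distributions. As in
\cite{BN}, the theorem presupposes a solution, and any solution will do. For
$p<2$ it is understood that $\nabla v=0$ and $G\nabla v=0$ a.e.\ on
$\{\nabla u=0\}$ when $v\in W$. For $p\le2$, H\"older's inequality shows that
$W$ is a Hilbert space continuously embedded in $V$, so $q$ exists and is
unique.

Until the end of Section \ref{plane} we take $d=2$. We work in a small open
rectangle $B\Subset\Omega$ in which $\Sigma$ is a $C^{1,\alpha}$ graph
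$\Gamma$, which is the regularity assumed in \cite{BN}. Let $B^\pm$ be the two
sides of $\Gamma$, and $\nu$ the unit normal pointing out of $B^+$. The traces
in the optimality condition exist by standard results. The state is
$C^{1,\beta}$ up to $\Gamma$ from each side \cite{Li}. It is a nonnegative
supersolution, so on each side either $u\equiv0$, and then $f=0$ there, or
$u>0$ and $\nabla u\ne0$ on $\Gamma$ (strong maximum principle, and Hopf's
lemma in $C^{1,\alpha}$ domains \cite{MS}). Let $P$ be the union of the sides
of the second kind. After shrinking $B$,
\begin{equation}\label{sides}
|\nabla u|\ge c>0\ \text{ in }P,\qquad u=f=0\ \text{ a.e.\ in }B\setminus P.
\end{equation}
In $P$ equation \eqref{adjoint} is thus uniformly elliptic with H\"older
coefficients, and $q$ is $C^1$ up to $\Gamma$ from each side contained in $P$
\cite[Section 8.11]{GT}.

Fix $X\in C^\infty_c(B,\R^2)$. For small $|t|$ let $\varphi_t=\mathrm{id}+tX$,
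let $u_t$ be the state of $\Sigma_t=\varphi_t(\Sigma)$, and let
$U_t=u_t\circ\varphi_t\in V$. With $J_t=\det D\varphi_t$ and
$M_t=(D\varphi_t)^{-T}$, set
$$a_t(z)=J_tM_t^Ta(M_tz),\qquad F_t(x,s,z)=J_tF(\varphi_t(x),s,M_tz).$$
A change of variables gives $\F(\Sigma_t)=\int F_t(x,U_t,\nabla U_t)$ and
\begin{equation}\label{state}
\int a_t(\nabla U_t)\cdot\nabla v=\int f\,(v\circ\varphi_t^{-1})
\qquad\text{for all }v\in V.
\end{equation}
The choice $v=U_t$ shows that $U_t$ is bounded in $V$. The choice $v=q$ shows
that $\F(\Sigma_t)=L_t(U_t)$, where
$$L_t(v)=\int\Big(F_t(x,v,\nabla v)-a_t(\nabla v)\cdot\nabla q
+f\,(q\circ\varphi_t^{-1})\Big).$$
Finally put $w=U_t-u$, $m=|\nabla u|+|\nabla U_t|$ and
$G_t=\int_0^1Da(\nabla u+\tau\nabla w)\,d\tau$. The symmetric matrix $Da(z)$
has eigenvalues $|z|^{p-2}$ and $(p-1)|z|^{p-2}$. Hence, where $m>0$, we have
the familiar relations
\begin{equation}\label{monotone}
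a(\nabla U_t)-a(\nabla u)=G_t\nabla w,\qquad
c\,m^{p-2}I\le G_t\le Cm^{p-2}I.
\end{equation}
Where $m=0$, products containing $\nabla w$ are read as zero.

\begin{lem}\label{energy}
We have $E:=\int m^{p-2}|\nabla w|^2\le Ct^2$ and
$\|\nabla w\|_p\le C|t|^{\min(1,2/p)}$.
\end{lem}

\begin{prf}
If $p\le2$, H\"older's inequality gives $\|\nabla w\|_p\le CE^{1/2}$. If
$p>2$, then $\|\nabla w\|_p\le E^{1/p}$ because $|\nabla w|\le m$. So it is
enough to bound $E$. Take $v=w$ in \eqref{state} and subtract the same
equation for $t=0$:
\begin{equation}\label{tested}
cE\le\int(a-a_t)(\nabla U_t)\cdot\nabla w+\int f\,(w\circ\varphi_t^{-1}-w).
\end{equation}
By homogeneity $|a_t(z)-a(z)|\le C|t||z|^{p-1}$, so the first integral is at
most $C|t|E^{1/2}$. Integrating $\nabla w$ along $\tau\mapsto\varphi_\tau^{-1}$
and using \eqref{sides}, we bound the second by $C|t|\int_N|\nabla w|$, where
$N$ consists of the points of $B$ within distance $|t|\|X\|_\infty$ of $P$. If
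$p\le2$ this is at most $C|t|E^{1/2}$. If $p>2$ it is at most
$C|t|\big(E^{1/2}+|t|^{1/p'}E^{1/p}\big)$, since $m\ge c$ in $P$ and
$|N\setminus P|\le C|t|$. Young's inequality now gives
$E\le C(t^2+|t|^{1+p'})\le Ct^2$.
\end{prf}

When $p\ge4$, and only then, we assume:
\begin{itemize}
\item[(H)] either $|F_{zz}(x,s,z)|\le C|z|^{p-2}$ for $s$ in bounded sets, or
$\|\nabla w\|_2=o(|t|^{1/2})$ for every $X$.
\end{itemize}

\begin{lem}\label{critical}
We have $L_0(U_t)-L_0(u)=o(t)$.
\end{lem}

\begin{prf}
By \eqref{monotone} the difference equals $S+R$, where
$$S=\ell(w)-\int G_t\nabla w\cdot\nabla q,\qquad
R=\int\big(F(x,U_t,\nabla U_t)-F(x,u,\nabla u)\big)-\ell(w).$$
It suffices to prove the claim along a subsequence of any given sequence
$t\to0$. By Lemma \ref{energy} we may thus assume that
$\nabla U_t\to\nabla u$ a.e.\ and that $m$ is dominated by a fixed function
in $L^p$.

{\it The term $S$.} Let $p\ge2$. Test \eqref{adjoint} with $w$. Since
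$|G-G_t|\le Cm^{p-2}$, the Cauchy--Schwarz inequality and dominated
convergence give
$$|S|=\Big|\int(G-G_t)\nabla w\cdot\nabla q\Big|
\le CE^{1/2}\Big(\int|G-G_t||\nabla q|^2\Big)^{1/2}=o(t).$$
For $p<2$ the function $w$ need not lie in $W$, so we take a limit before
testing. By Lemma \ref{energy} we may assume that
$Y_t=G_t^{1/2}\nabla w/t\rightharpoonup Y$ in $L^2$. By \eqref{monotone} and
dominated convergence, $G_t^{1/2}\nabla q\to G^{1/2}\nabla q$ in $L^2$ and
$G_t^{-1/2}\to G^{-1/2}$ in $L^{2p/(2-p)}$. Here the inverses are set to zero
where $m=0$ and where $\nabla u=0$, respectively. Hence
$w/t\rightharpoonup\zeta$ in $V$ with $\nabla\zeta=G^{-1/2}Y$. Then
$\zeta\in W$, and $S/t\to\ell(\zeta)-\int G\nabla q\cdot\nabla\zeta=0$.

{\it The term $R$.} By \eqref{growth} the functional
$v\mapsto\int F(x,v,\nabla v)$ is $C^1$ on $V$. So $R=o(\|\nabla w\|_p)$, which
is $o(t)$ for $p\le2$. For $p>2$, Taylor's formula and H\"older's inequality
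give $|R|\le C\|\nabla w\|_p^2\le C|t|^{4/p}$. This ends the proof for $p<4$.

Let $p\ge4$. The functions $|\nabla u_t|^p$ are equi-integrable, because
$U_t\to u$ in $V$. By Morrey's inequality on small discs, $u$ and $u_t$
oscillate by at most some $\eps_t=o(|t|^{1-2/p})$ over distances
$|t|\|X\|_\infty$. Hence $|u_t-u|\le\eps_t$ on
$\partial\Omega\cup\Sigma\cup\Sigma_t$. Off this set the two functions solve
the same equation, so the bound holds in $\Omega$ by comparison, and
$\|w\|_\infty\le2\eps_t$. In particular the $U_t$ are uniformly bounded. In
Taylor's formula for $R$, the terms with $F_{ss}$ and $F_{sz}$ are then at
most $C\|w\|_\infty\|\nabla w\|_p=o(t)$. The term with $F_{zz}$ is at most $CE$
under the first alternative of (H), and at most
$C(E+\|\nabla w\|_2^2)=o(t)$ under the second.
\end{prf}

\section{Case of closed connected sets in the plane}\label{plane}

By Lemma \ref{critical},
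$$\F(\Sigma_t)-\F(\Sigma)=L_t(U_t)-L_0(u)=L_t(U_t)-L_0(U_t)+o(t),$$
so only the explicit dependence of $L_t$ on $t$ has to be differentiated. The
functions $\partial_tF_t$ and $\partial_ta_t$ are continuous in all variables,
and bounded by $C(1+|y|)^p$ and $C|z|^{p-1}$ respectively. Moreover
$U_t\to u$ in $V$, and $(q\circ\varphi_t^{-1}-q)/t\to-X\cdot\nabla q$ in $L^p$.
We may therefore divide by $t$ and pass to the limit under the integral. At
$t=0$ we have $\partial_tJ_t=\dive X$ and $\partial_tM_t=-DX^T$, whence
\begin{equation}\label{variation}
\frac{d}{dt}\Big|_{t=0}\F(\Sigma_t)=\int(T:DX+b\cdot X).
\end{equation}
Here $T:DX=\sum T_{ij}\partial_jX_i$, $b=F_x-f\nabla q$ and, with
$(\xi\otimes\eta)_{ij}=\xi_i\eta_j$,
$$T=\big(F-a(\nabla u)\cdot\nabla q\big)I+\nabla u\otimes(G\nabla q-F_z)
+\nabla q\otimes a(\nabla u).$$

The derivative of $\HH^1(\Sigma_t)$ at $t=0$ is
$\int_\Sigma\dive^\Sigma X\,d\HH^1$ \cite[Theorem 7.31]{AFP}. By definition of
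the generalized curvature $H_\Sigma$, this is $-\langle H_\Sigma,X\rangle$.
Each $\Sigma_t$ is closed and connected, so a solution of \eqref{P1} satisfies
\begin{equation}\label{euler}
\lambda\langle H_\Sigma,X\rangle=\int(T:DX+b\cdot X).
\end{equation}
Fields supported off $\Gamma$ show that $\dive T=b$ in $B^\pm$. On each side
$b$ is bounded and $T$ is continuous up to $\Gamma$. This includes a side where
$u\equiv0$, since there $T=FI$ and $b=F_x$. By the divergence theorem
\eqref{euler} becomes
$$\lambda\langle H_\Sigma,X\rangle=\int_\Gamma X\cdot[T\nu]\,d\HH^1,$$
where $[g]=g^+-g^-$ is the difference of the traces from $B^+$ and $B^-$. As
$u=q=0$ on $\Gamma$, the traces satisfy $\nabla u=u_\nu\nu$ and
$\nabla q=q_\nu\nu$. The two terms of $T\nu$ containing $a(\nabla u)$ cancel,
and we are left with
$$T\nu=\big(F-u_\nu F_z\cdot\nu+(p-1)|u_\nu|^{p-2}u_\nu q_\nu\big)\nu.$$
This proves the optimality condition.

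\begin{thm}\label{main}
Let $d=2$, $1<p<\infty$, $0\le f\in L^\infty(\Omega)$, and let $F\in C^2$
satisfy \eqref{growth}. Let $\Sigma$ solve \eqref{P1}, with state $u$ and
adjoint state $q$. If $p\ge4$, assume {\rm(H)}. Then, wherever $\Sigma$ is
locally a $C^{1,\alpha}$ graph, $H_\Sigma$ is a continuous normal field and
\begin{equation}\label{condition}
\lambda H_\Sigma\cdot\nu+\Big[\frac{\partial u}{\partial\nu}F_z\cdot\nu
-(p-1)\Big|\frac{\partial u}{\partial\nu}\Big|^{p-2}
\frac{\partial u}{\partial\nu}\frac{\partial q}{\partial\nu}-F\Big]=0.
\end{equation}
On a side where $u\equiv0$ the term containing $q$ is read as zero.
\end{thm}

\begin{rem}\label{missing}\rm
The formula of \cite{BN} is \eqref{condition} without the last term
$[F]=F(x,0,\nabla u^+)-F(x,0,\nabla u^-)$. That term is lost where
$\int\dive(FX)$ is set to zero, and it cannot be omitted. Take $p=2$, $f=1$
and $F=1+\frac12|z|^2+e\cdot z$, with a constant vector $|e|\le1$. Since
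$\int e\cdot\nabla v=0$ on $V$, neither the minimizers nor the adjoint state
$q=u$ depend on $e$. The minimizers are those of the compliance, which are
finite unions of regular arcs \cite{CLLS}. Without $[F]$ the condition reads
$\lambda H_\Sigma\cdot\nu+(e\cdot\nu)[u_\nu]=0$. If it held on an arc for
every $e$, then $[u_\nu]=0$ there. So $u\ge0$ would solve $-\Delta u=1$ across
the arc and vanish on it, against the maximum principle.
\end{rem}

\begin{rem}\rm
The first alternative of (H) covers integrands affine in $z$, to which a
multiple of $|z|^p$ may be added. The second is far weaker than the
differentiability of $t\mapsto U_t$ in $W^{2,p}$ on which \cite{BN} relies.
That property is not a consequence of elliptic regularity: for $f=1$ the state
inside a circle centered at $0$ is $c_1-c_2|x|^{p'}$, which is not in
$W^{2,p}$ when $p\ge4$. The second alternative also holds as soon as
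$|\nabla u|^{2-p}\in L^1(\Omega)$. Indeed, in that case
$\|\nabla w\|_1\le CE^{1/2}\le C|t|$, and
$\|\nabla w\|_2^2\le\eps\|\nabla w\|_1+\eps^{2-p}E$ for every $\eps>0$.
\end{rem}

\section{Case of finite sets in $\R^d$, $d>1$}\label{points}

Let $p>d$. In \cite{BN} a pointwise condition is obtained by shrinking a ball
to a point of $\Sigma$ and passing to the limit as if $\nabla u$ were bounded.
This happens only in a trivial case. Suppose that $\nabla u$ is bounded in a
ball centered on $\Sigma$. Since $\HH^{d-1}(\Sigma)=0$, there are cut-off
functions $\eta_k$ vanishing near $\Sigma$, with $\eta_k\to1$ a.e.\ and
$\|\nabla\eta_k\|_1\to0$. Hence the state equation holds in the whole ball. By
the strong maximum principle $u$ vanishes in the ball, and then in the
connected set $\Omega\setminus\Sigma$. So $f=0$, and the condition of
\cite{BN} reduces to $0=\mathrm{const}$.

For $f\ne0$ we give instead a condition on the flux of $T$. Assume that
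\begin{equation}\label{higher}
f\in C^2(\Omega),\qquad\text{and either $p<4$ or $F$ is affine in $(s,z)$.}
\end{equation}
We claim that \eqref{variation} then holds for every
$X\in C^\infty_c(\Omega,\R^d)$, provided only that $p>2$, $\Sigma$ is a closed
Lebesgue null set, and an adjoint state exists. The graph $\Gamma$ entered the
proof of \eqref{variation} only through the last integral of \eqref{tested},
which equals $\int(J_t\,f\circ\varphi_t-f)w$. On the support of $X$ we have
Glaeser's inequality $|\nabla f|^2\le Cf$ \cite{Gl}, because
$0\le f(x-h\nabla f)\le f-\frac h2|\nabla f|^2$ for a fixed small $h>0$.
Therefore $|J_t\,f\circ\varphi_t-f|\le C(|t|\sqrt f+t^2)$. Next, test the state
equation with $v^2/(1+u)$, as in Picone's inequality:
$$\int\frac{fv^2}{1+u}
=\int|\nabla u|^{p-2}\Big(|\nabla v|^2-\Big|\nabla v-\frac{v\nabla u}{1+u}\Big|^2\Big)
\le\int|\nabla u|^{p-2}|\nabla v|^2.$$
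This holds for $v\in C^\infty_c(\Omega\setminus\Sigma)$, and the inequality
extends to $v=w$ by density. By Cauchy--Schwarz, $\int\sqrt f\,|w|\le CE^{1/2}$.
So the integral in question is at most $C(|t|E^{1/2}+t^2)$, and Lemma
\ref{energy} follows. In Lemma \ref{critical} the dimension was used only to
bound $R$ for $p\ge4$, and $R=0$ for affine $F$. The claim is proved.

Let $\rho=\dist(\cdot,\Sigma)$ and $\eta_r=\min\{(\rho/r-1)^+,1\}$. Fields
supported off $\Sigma$ do not move it, so the integral in \eqref{variation}
vanishes for them. Since $T,b\in L^1$, it also vanishes for the Lipschitz field
$\eta_rX$. Expanding $D(\eta_rX)$ and letting $r\to0$, we find
\begin{equation}\label{flux}
\frac{d}{dt}\Big|_{t=0}\F(\Sigma_t)
=-\lim_{r\to0}\frac1r\int_{\{r<\rho<2r\}}X\cdot T\nabla\rho\,dx.
\end{equation}
The cardinality of $\Sigma_t$ does not depend on $t$. Choosing $X$ constant
near one point of $\Sigma$ and zero near the others, we obtain the following.

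\begin{thm}
Let $p>d>1$ and assume \eqref{higher}. If $\Sigma$ solves \eqref{P0} and has
an adjoint state, then at every $x_0\in\Sigma$
$$\lim_{r\to0}\frac1r\int_{\{r<|x-x_0|<2r\}}T\,\frac{x-x_0}{|x-x_0|}\,dx=0.$$
\end{thm}

\section{Case of closed connected sets in $\R^d$, $d>2$}\label{curves}

Let $p>d-1$, so that arcs have positive $p$-capacity. Again
$\HH^{d-1}(\Sigma)=0$. The argument above shows that $\nabla u$ is unbounded
near every point of a connected set of positive finite length, unless $f=0$.
If $f=0$, the cost is constant and optimal sets have zero length. So the
pointwise condition of \cite{BN}, which treats $\nabla u$ as bounded, has to be
replaced here too. Formula \eqref{flux} and the first variation of length give
the replacement.

\begin{thm}
Let $d>2$, $p>d-1$ and assume \eqref{higher}. If $\Sigma$ solves \eqref{P1}
and has an adjoint state, then for every $X\in C^\infty_c(\Omega,\R^d)$
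$$\lambda\langle H_\Sigma,X\rangle
+\lim_{r\to0}\frac1r\int_{\{r<\rho<2r\}}X\cdot T\nabla\rho\,dx=0.$$
\end{thm}

\end{document}
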